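# Worst-case space reduction for the $k$-wise Kemeny problem with a fixed number of votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-wise Kemeny rule selects the rankings of $n$ alternatives that agree most often with $m$ given votes on the winners of the subsets of at most $k$ alternatives. Space reduction rules such as the 3-wise Major Order Theorems of Phung and Hamel order many pairs in practice, but on some elections they order none. We ask what reduction can be guaranteed on every election, and how it depends on $k$. For every fixed $m$, we show that the prefixes of all $k$-wise medians, viewed as sets, belong to an explicit family of $2^{O(n/k)}n^{O(1)}$ sets, with constants depending on $m$. A median can be computed within the same bound, hence in polynomial time when $k=\Omega(n/\log n)$. Under the Exponential Time Hypothesis, no polynomial algorithm exists for four votes when $k\le n/(\log n)^{3+\varepsilon}$. When $m$ is part of the input and $k=n$, we prove that the winner problem is $\mathrm P^{\mathrm{NP}}$-complete. We also show that, for every $k\ge3$, a majority larger than $1-1/(6n)$ fixes the order of a pair in all $k$-wise medians.

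**Keywords:** Kemeny problem, setwise Kendall-tau distance, median permutation, space reduction, parameterized complexity.

## 1 Introduction

An *election* consists of a set $C$ of $n$ alternatives and a list $V$ of $m\ge2$ *votes*, each of which is a strict ranking of $C$. Fix $2\le k\le n$. A *contest* is a nonempty set of at most $k$ alternatives, and its *winner* in a ranking is its first element. The $k$-wise Kendall-tau distance of Gilbert, Portoleau and Spanjaard [6] counts the contests that have different winners in two rankings. A *$k$-wise median* is a ranking of minimum total distance to the votes. The case $k=2$ is Kemeny's rule. The case $k=n$ is the unavailable candidate model of Lu and Boutilier [10] in which each alternative is absent with probability $1/2$.

For every constant $k$, finding a median is NP-hard with only four votes [5, 6]. To our knowledge, the best exact bound for general $k$ is the $O(2^nn^2m)$ of the dynamic program in [6]. This has motivated rules that fix the order of pairs in all medians. Examples are the $3/4$-majority rule [2] and the Major Order Theorems [12, 16] for $k=2$, and the theorems of Phung and Hamel [14, 15] for $k=3$. The experiments in [14] show large reductions, including on data with hundreds of alternatives and a handful of votes.

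No rule of this kind can have a worst-case guarantee. If $V$ consists of two opposite votes, then both are medians and no pair is fixed. There are even at least $2^{n-1}$ medians, since at each step one may take the first remaining alternative of either vote. We therefore measure the search space by the states of the dynamic program. A *prefix* of a ranking is the set of its first $p$ alternatives, for some $0\le p\le n$.

> How many sets can occur as prefixes of $k$-wise medians, and does this search space grow or shrink with $k$?

Higher setwise rules have been described as more costly to compute than Kemeny's rule [15]. For a fixed number of votes and large $k$, we find the opposite.

Our first results say that a median is assembled from the tops of the votes. By the Shortlist Theorem (Theorem 3), each alternative of a median is among the first $O((n/k)\log m)$ remaining alternatives of some vote. By the Shortlist Order Theorem (Theorem 6), it also beats each later alternative in a vote where it is close to the top. The proof gives an Extended Always Theorem with threshold $1-1/(6n)$ for all $k\ge3$ (Corollary 9). For $k=3$, the threshold in [15] is $1-1/(n^2-3n+4)$. Ours is better for $n\ge9$, and the order $1/n$ is optimal.

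Our main result (Theorem 10) is that, for fixed $m$, all prefixes of all medians lie in an explicit family of $2^{O(n/k)}n^{O(1)}$ sets. The problem is thus fixed-parameter tractable in $n/k$, and polynomial for $k=\Omega(n/\log n)$. Within the same time one can find *every* pair that has the same order in all medians.

Two hardness results show the limits of this theorem. Under the Exponential Time Hypothesis (ETH), its polynomial range of $k$ is optimal up to a polylogarithmic factor (Theorem 13). If $m$ is unbounded and $k=n$, the winner problem is $\mathrm P^{\mathrm{NP}}$-complete (Theorem 15). The hardness theorem of [6] covers constant $k$ and leaves $k=n$ open. Theorem 15 also establishes, for probability $1/2$, the NP-hardness that Lu and Boutilier conjectured for their model (see the account in [6]).

Several ingredients come from earlier work. The dynamic program and the approach of reducing from $k=2$ are from [6]. Our exchanges are in the spirit of the unanimity property in [6] and of the Major Order Theorems [12, 14]. The small weight of low positions underlies the approximation schemes of [10, 1], whereas we use it for exact optimization. The closest algorithmic result is due to Boehmer, Bredereck and Peters [4]. They show that position problems for the rule that repeatedly removes a plurality winner are NP-complete in general and polynomial for fixed $m$. Under that rule, the next alternative heads a vote by definition. For medians, closeness to the top must be derived from global optimality, and the alternatives that are passed over must be controlled.

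**Table 1.** Complexity of the $k$-wise Kemeny problem.

| Votes | Value of $k$ | Earlier results | This paper |
|---|---|---|---|
| fixed $m$ | any | $2^nn^{O(1)}$ [6] | $2^{O(n/k)}n^{O(1)}$ |
| fixed $m$ | $\Omega(n/\log n)$ | $2^nn^{O(1)}$ [6] | polynomial |
| $m=4$ | $\le n/(\log n)^{3+\varepsilon}$ | NP-hard for constant $k$ [5, 6] | not polynomial under ETH |
| fixed $m\ge3$ | $\le n^{1-\varepsilon}$ | NP-hard for $k=2$ [11, 13] | NP-hard |
| unbounded | $n$ | conjectured NP-hard [10] | winner problem $\mathrm P^{\mathrm{NP}}$-complete |

## 2 Preliminaries

Logarithms are in base 2. Throughout the paper,
$$\rho=\frac{n-1}{k-1},\qquad \mu=\min(k,m),$$
so that $1\le n/k\le\rho\le 2n/k$. We write $x>^vy$ if $x$ precedes $y$ in the vote $v$. When an election is restricted to a subset of $C$, the numbers $k$, $\rho$ and $\mu$ keep their values.

### 2.1 The $k$-wise Kemeny rule

An *agreement* of a ranking $\pi$ is a pair $(S,v)$ such that the contest $S$ has the same winner in $\pi$ and in the vote $v$. The medians are the rankings that maximize the number $A(\pi)$ of agreements. Put
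$$f(d)=\sum_{j=0}^{k-1}\binom dj,\qquad g(d)=\sum_{j=0}^{k-2}\binom dj=f(d+1)-f(d).$$
For $y\in R\subseteq C$, the *depth* $u_v(y,R)$ is the number of elements of $R$ that precede $y$ in $v$. Let $b_v(y,R)=|R|-1-u_v(y,R)$ be the number that follow it. Then $y$ wins exactly $f(b_v(y,R))$ of the contests $S\subseteq R$ in $v$. Define
$$s(y,R)=\sum_{v\in V}f(b_v(y,R)).$$

**Lemma 1** (cf. [6]). *Let $\pi\colon a_1>\dots>a_n$ and $R_t=\{a_t,\dots,a_n\}$. Then $A(\pi)=\sum_ts(a_t,R_t)$. If $\pi$ is a median, then $a_t>\dots>a_n$ is a median of the election restricted to $R_t$.*

*Proof.* Group the contests by their winner in $\pi$. Reordering $R_t$ leaves the first $t-1$ terms of the sum unchanged. ∎

### 2.2 Decay lemma

**Lemma 2.** *The ratio $\theta_d=g(d)/f(d)$ is nonincreasing in $d$, and $\theta_d\ge1/\rho$ for $d\le n-2$. Consequently,*
$$f(d-u)\le2^{-u/\rho}f(d)\qquad(0\le u\le d\le n-1).\tag{2.1}$$

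*Proof.* We have $1/\theta_d=1+\binom d{k-1}/g(d)$, which equals 1 for $d\le k-2$. For $d\ge k-1$ and $j\le k-2$, the ratio $\binom dj/\binom d{k-1}$ decreases with $d$. This proves monotonicity. Next,
$$\binom{n-2}{k-1}=\frac{n-k}{k-1}\binom{n-2}{k-2}\le(\rho-1)\,g(n-2),$$
so $\theta_{n-2}\ge1/\rho$. Hence $f(d+1)\ge(1+1/\rho)f(d)\ge2^{1/\rho}f(d)$ for $d\le n-2$. ∎

## 3 The Shortlist Theorem

In Sections 3 and 4, $y$ is an alternative in a $k$-wise median, and $R$ consists of $y$ and the alternatives that follow it in that median. We put $r=|R|$, $u_v=u_v(y,R)$, $b_v=b_v(y,R)$ and $s=s(y,R)$. We denote by $\pi$ the restriction of the median to $R$. It is a median of $R$ by Lemma 1.

**Theorem 3 (Shortlist Theorem).** *Some vote $v$ satisfies $u_v\le w$, where $w=\rho\log(2\mu)$.*

The proof rests on a lower bound for the number of contests won by $y$.

**Lemma 4.** $s\ge\dfrac m{2\mu}f(r-1)$.

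*Proof.* Write $\pi\colon y>c_{r-2}>\dots>c_0$, and put $C_d=\{c_d,\dots,c_0\}$ and $s_d=s(c_d,C_d)$.

The set $C_d$ contains $\sum_{e\le d}f(e)$ contests. A vote agrees with itself on all of them. A uniformly random ranking agrees with a given vote on a given contest with probability at least $1/k$. Since $c_d>\dots>c_0$ is a median of $C_d$ and $\max(1,m/k)=m/\mu$, we obtain
$$\sum_{e\le d}s_e\ge\frac m\mu\sum_{e\le d}f(e)\qquad(0\le d\le r-2).\tag{3.1}$$

Let $G$ count the agreements $(T,v)$ of $\pi$ with $T\subseteq R\setminus\{y\}$ and $|T|\le k-1$. Since $b_v(c_d,C_d)\le d$ and $\theta$ is nonincreasing,
$$G=\sum_{d=0}^{r-2}\sum_vg(b_v(c_d,C_d))\ge\sum_{d=0}^{r-2}\theta_ds_d\ge\frac m\mu\sum_{d=0}^{r-2}\theta_df(d)=\frac m\mu\bigl(f(r-1)-1\bigr).$$
The second inequality follows from (3.1) by Abel summation, because the weights $\theta_d$ are positive and nonincreasing.

Now move $y$ to the end of $\pi$. This destroys the $s-m$ agreements in which $y$ wins a contest other than $\{y\}$. Each pair $(T,v)$ counted by $G$ creates the new agreement $(T\cup\{y\},v)$, unless $y$ wins $T\cup\{y\}$ in $v$. There are at most $s-m$ such exceptions. Optimality of $\pi$ gives $G-(s-m)\le s-m$. Thus $s\ge m+G/2\ge\frac m{2\mu}f(r-1)$. ∎

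*Proof of Theorem 3.* By Lemma 4, some vote has $f(b_v)\ge f(r-1)/(2\mu)$. Since $b_v=r-1-u_v$, inequality (2.1) gives $2^{-u_v/\rho}\ge1/(2\mu)$. ∎

**Example 5.** For $k=n$, the bound on the depth is sharp up to one position. Let $h\ge2$ and $m=2^h+2$. Let $C$ consist of $y$ and of disjoint blocks $B_1,\dots,B_m$ of size $h$, and let the $i$-th vote begin with $B_i>y$.

Suppose that $z$ immediately precedes $y$ in a ranking, with $d$ alternatives after both. Exchanging $z$ and $y$ affects $2^d$ contests. The alternative $z$ can win these in one vote only. In each of the other $m-1$ votes, $y$ wins at least $2^{d-h}$ of them. The exchange is therefore an improvement, so $y$ heads every median. Its depth is $h$ in every vote, while $\lfloor w\rfloor=h+1$.

## 4 The Shortlist Order Theorem and an application

### 4.1 Shortlist Order Theorem

By unanimity, $y$ beats each later alternative of the median in at least one vote. The next theorem finds such a vote in which $y$ has small depth. The bound improves when $y$ only has to beat one member of a larger set.

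**Theorem 6 (Shortlist Order Theorem).** *Let $X\subseteq R\setminus\{y\}$ have $h$ elements, where $1\le h\le2\rho$. Then there is a vote $v$ in which $y$ precedes some member of $X$ and*
$$u_v\le W(h):=\rho\log\frac{8m^2\rho}{h}.$$

We need two lemmas. Consider the exchange of $x$ and $y$ that turns
$$L>y>Z>x>Y\qquad\text{into}\qquad L>x>Z>y>Y,$$
where $L,Z,Y$ are ordered sets. The winner changes in exactly the following contests, where $T\subseteq Z\cup Y$:

- *type I:* the contests $T\cup\{x,y\}$ with $|T|\le k-2$;
- *type II:* the couples of contests $T\cup\{y\}$ and $T\cup\{x\}$ with $|T|\le k-1$ and $T\cap Z\ne\varnothing$.

The *gain in $v$* is the resulting change in the number of agreements with the vote $v$. The *loss* is its negative.

**Lemma 7.** *Let $v$ be a vote.*

(a) *If $x>^vy$, every contest of type I and every couple of type II has nonnegative gain in $v$. For type I, the gain is 1 if all of $T$ follows $y$ in $v$. For type II, it is at least 1 if the winner of $T$ in $v$ lies between $x$ and $y$.*

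(b) *In all cases, the total loss in $v$ is at most*
$$2\Bigl(f\bigl(b_v(y,\{x,y\}\cup Z\cup Y)\bigr)-f\bigl(b_v(y,\{y\}\cup Y)\bigr)\Bigr).$$

*Proof.* In type I the winner changes from $y$ to $x$. In type II, let $z$ be the first element of $T$ in the ranking. The winner of $T\cup\{y\}$ changes from $y$ to $z$, and that of $T\cup\{x\}$ changes from $z$ to $x$.

(a) The claim for type I is immediate. For type II, let $t$ be the winner of $T$ in $v$. If $t>^vx$, then $t$ wins both contests in $v$, and the two changes cancel. If $y>^vt$, the changes are $-1$ and $+1$. If $x>^vt>^vy$, the first change is nonnegative and the second is $+1$.

(b) By (a), we may assume $y>^vx$. A contest of type I loses at most 1, and only if $y$ wins it in $v$. A couple of type II loses at most 2. Its two changes cancel unless $y$ wins $T\cup\{y\}$ in $v$. So the loss is at most twice the number of contests that lie in $\{x,y\}\cup Z\cup Y$, meet $Z\cup\{x\}$, and are won by $y$ in $v$. This is the stated bound. ∎

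For a nonempty set $X\subseteq R\setminus\{y\}$, let $V_X$ consist of the votes in which $y$ precedes some member of $X$. Put $s_X=\sum_{v\in V_X}f(b_v)$.

**Lemma 8.** (a) *If $|X|=1$, then $\sum_{v\notin V_X}g(b_v)\le2s_X$.*

(b) *For every $v\notin V_X$, we have $|X|\,g(b_v)\le4s_X$.*

*Proof.* (a) Exchange $y$ with the element of $X$. By Lemma 7, each $v\notin V_X$ gains at least $g(b_v)$, and each $v\in V_X$ loses at most $2f(b_v)$. The claim follows from the optimality of $\pi$.

(b) Fix $v\notin V_X$, and let $h=|X|$ and $q=\lceil h/2\rceil$. Let $X^+$ consist of the first $q$ members of $X$ in $v$, and let $X^-=X\setminus X^+$. Number the elements of $X^+$ so that
$$\pi\colon\ y>Z_1>x_1>Z_2>x_2>\dots>Z_q>x_q>Y.$$
Exchange $y$ with $x_1$, then with $x_2$, and so on up to $x_q$. The bounds of Lemma 7(b) telescope, so the votes of $V_X$ lose at most $2s_X$ in total. In every other vote, all contributions are nonnegative by Lemma 7(a).

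It remains to bound the gain in $v$. There are $g(b_v)$ sets $T\subseteq R$ of size at most $k-2$ whose elements all follow $y$ in $v$. Each is disjoint from $X$. There are two cases.

- If $T\subseteq Y$, then $T\cup\{x_j,y\}$ gains 1 at the $j$-th exchange, for every $j$. This gives a gain of $q\ge h/2$.
- Otherwise, $T$ meets one of the sets $Z_j$. The contest $T\cup\{x_1,y\}$ gains 1 at the first exchange. For each $x\in X^-$, let $j$ be the least index such that $Z_j$ meets $T\cup\{x\}$. At the $j$-th exchange, the set $T\cup\{x\}$ defines a couple of type II. Its winner in $v$ is $x$, which lies between $x_j$ and $y$, so this couple gains at least 1. Altogether the gain is at least $1+|X^-|\ge h/2$.

No contribution is counted twice. Hence $v$ gains at least $\frac h2g(b_v)$, and optimality gives $\frac h2g(b_v)\le2s_X$. ∎

*Proof of Theorem 6.* By Lemma 4, some vote $v_0$ has $f(b_{v_0})\ge f(r-1)/(2m)$. We claim that
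$$s_X\ge\frac h{4\rho}f(b_{v_0}).$$
If $v_0\in V_X$, this holds because $h\le4\rho$. Otherwise $b_{v_0}\le n-2$, and the claim follows from Lemma 8(b) and Lemma 2. Thus $V_X$ is nonempty, and some $v\in V_X$ satisfies $f(b_v)\ge\frac h{8m^2\rho}f(r-1)$. Now apply (2.1). ∎

### 4.2 An Extended Always Theorem for every $k\ge3$

**Corollary 9.** *Let $3\le k\le n$. If $x$ precedes $y$ in more than $\bigl(1-\frac1{6n}\bigr)m$ votes, then $x$ precedes $y$ in every $k$-wise median.*

*Proof.* Suppose that $y$ precedes $x$ in a median, and take $X=\{x\}$. Lemmas 8(a) and 2 give $(s-s_X)/\rho\le2s_X$. With Lemma 4 and $\mu\le k$, this yields
$$\frac m{2k}f(r-1)\le s\le(2\rho+1)s_X\le(2\rho+1)\,|V_X|\,f(r-1).$$
The inequality $k(2\rho+1)\le3n$ is equivalent to $k(k-3)\le n(k-3)$, so it holds. Hence $|V_X|\ge m/(6n)$, a contradiction. ∎

The constant 6 cannot be replaced by one smaller than 1. Take as votes the $n$ cyclic shifts of $c_1>\dots>c_n$. Each $c_i$ precedes its cyclic successor in $n-1$ votes, and no ranking respects all of these pairs.

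## 5 Space reduction on the prefixes of medians

**Theorem 10.** *For every election and every $2\le k\le n$, a family $\mathcal F$ containing all prefixes of all $k$-wise medians can be listed in time*
$$\min\Bigl\{n^{O(m\rho\log m)},\ \ 2^{O(m^22^m\rho)}\,n^{O(m2^m)}\Bigr\},$$
*where the implied constants are absolute. Within the same bound one can compute a median, count the medians, and find all pairs that have the same order in every median.*

*In particular, for fixed $m$ these tasks take time $2^{O(n/k)}n^{O(1)}$, which is polynomial if $k=\Omega(n/\log n)$. For $k=n$ they take time $n^{O(m\log m)}$.*

A *segment* is a prefix of a vote, possibly $\varnothing$ or $C$. A *box* is an intersection of $m$ segments, one from each vote. A *staircase* is a union of $2^m$ boxes, possibly empty.

Fix a median $a_1>\dots>a_n$ and a prefix $P$ of it, and let $R_t=\{a_t,\dots,a_n\}$. Note that $C\setminus P\subseteq R_t$ whenever $a_t\in P$. The next two lemmas approximate $P$ by sets with short descriptions.

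**Lemma 11.** *There is a union $\Sigma$ of $m$ segments, one from each vote, such that $P\subseteq\Sigma$ and $|\Sigma\setminus P|\le mw$.*

*Proof.* In each vote $v$, take the shortest segment containing all $a_t\in P$ with $u_v(a_t,R_t)\le w$. These segments cover $P$ by Theorem 3. Each nonempty one ends with such an $a_t$. Its elements outside $P$ lie in $R_t$ and precede $a_t$, so there are at most $w$ of them. ∎

**Lemma 12.** *For every integer $1\le h\le2\rho$, there is a staircase $B$ with*
$$|B\setminus P|\le2^m(h-1),\qquad|P\setminus B|\le2^mm\,W(h).$$

*Proof.* Put $W=W(h)$ and $M=\lfloor mW\rfloor$. The *support* of $a_t$ is the set of votes $v$ with $u_v(a_t,R_t)\le W$. It is nonempty by Theorem 3, since $W\ge w$.

For each nonempty set $J$ of votes, we construct a box $B_J$ that misses at most $M$ of the elements of $P$ with support $J$, and that satisfies $|B_J\setminus P|<h$. The union of these boxes is the required staircase.

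If $P$ has at most $M$ elements with support $J$, take $B_J=\varnothing$. Otherwise, let $E$ consist of the last $M+1$ of them in the median, and let $a_\tau$ be the first element of $E$. In each vote of $J$, take the shortest segment containing all $a_t$ with support $J$ and $t\le\tau$. In the other votes, take $C$. Let $B_J$ be the intersection of these segments. It contains all elements of $P$ with support $J$, except possibly the $M$ elements of $E\setminus\{a_\tau\}$.

Suppose that $B_J\setminus P$ contains a set $X$ of size $h$. For $v\in J$, the chosen segment contains $X$ and ends with some $a_t$ such that $t\le\tau$ and $u_v(a_t,R_t)\le W$. An element of $R_\tau\subseteq R_t$ that precedes a member of $X$ in $v$ also precedes $a_t$ in $v$. Hence at most $mW$ elements of $R_\tau$ precede a member of $X$ in some vote of $J$.

By Theorem 6, every element of $E$ has this property. Since $E\subseteq R_\tau$ and $|E|=M+1>mW$, we have a contradiction. ∎

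*Proof of Theorem 10.* Take $\Sigma$ from Lemma 11 and put $H=\Sigma\setminus P$. There are at most $(n+1)^{m+mw}$ possible pairs $(\Sigma,H)$, and they determine $P$. This gives the first bound on $\mathcal F$.

For the second bound, we locate $H$ at several scales. Let $\ell=\lceil\log\rho\rceil$, so that $\rho\le2^\ell<2\rho$. For $0\le i\le\ell$, let $B_i$ be the staircase of Lemma 12 for $h=2^i$, and put
$$U_i=\Sigma\setminus(B_0\cup B_i).$$
Since $B_0\subseteq P$, we have $H\subseteq U_0$. Lemmas 11 and 12 give
$$|U_i|\le|H|+|P\setminus B_i|\le2^{m+1}m\,W(2^i),\qquad|H\setminus U_i|\le|B_i\setminus P|\le2^{m+i}.$$
Partition $H$ into sets $H_0,\dots,H_\ell$ by assigning each element to the largest $i$ for which it lies in $U_i$. Put
$$\beta_i=2^{m+i+1},\qquad K_j=m\,2^j\bigl(j+\log(8m^2)\bigr).$$
Using $W(2^i)\le2^\ell\bigl(\ell-i+\log(8m^2)\bigr)$, and $H_i\subseteq H\setminus U_{i+1}$ for $i<\ell$, we obtain
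$$H_i\subseteq U_i\ \text{ and }\ |U_i|\le K_{\ell-i}\,\beta_i\quad(i\le\ell),\qquad|H_i|\le\beta_i\quad(i<\ell).\tag{5.1}$$

We enumerate all data of this form that satisfy (5.1), and output $\Sigma\setminus\bigcup_iH_i$ for each choice.

1. The sets $\Sigma$ and $B_0$ have at most $(n+1)^{m+m2^m}$ choices. They determine $U_0$.
2. For $i\ge1$, the set $U_i$ depends only on $B_i\cap U_0$. The segments of a vote have at most $|U_0|+1$ different intersections with $U_0$. So $U_1,\dots,U_\ell$ have at most $(|U_0|+1)^{m2^m\ell}$ choices. This is $2^{O(m^22^m\rho)}$, because $\log(|U_0|+1)=O(m+\ell)$ and $\ell+\ell^2=O(\rho)$.
3. For $K\ge1$, a set of at most $K\beta$ elements has at most $(3K)^\beta$ subsets of size at most $\beta$. So the logarithm of the number of choices for $H_0,\dots,H_{\ell-1}$ is at most
$$\sum_{j\ge1}2^{m+\ell+1-j}\log(3K_j)=O(2^m\rho\log m).$$
4. The set $H_\ell$ has at most $2^{|U_\ell|}=2^{O(m2^m\rho\log m)}$ choices.

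The product of these numbers gives the second bound on $\mathcal F$.

Finally, form the acyclic digraph on $\mathcal F$ with an arc $P\to P\cup\{a\}$ of weight $s(a,C\setminus P)$ whenever $a\notin P$ and both sets lie in $\mathcal F$. The weights have $O(n+\log m)$ bits. By Lemma 1, each path from $\varnothing$ to $C$ is a ranking $\pi$ and has weight $A(\pi)$. Every median is such a path, so the longest paths are exactly the medians.

In time $|\mathcal F|\,(nm)^{O(1)}$, dynamic programming finds a longest path, counts the longest paths, and identifies the vertices that lie on them. An alternative $x$ precedes $y$ in some median if and only if one of those vertices contains $x$ and not $y$. ∎

## 6 Hardness for smaller $k$ with few votes

We use two known facts about $k=2$. First, computing a median is NP-hard for every fixed $m\ge3$ (see [13], and also [5, 3, 11]).

Second, under ETH there is no $2^{o(N)}$-time algorithm for four votes over $N$ alternatives. Indeed, the standard reductions from 3-SAT through Vertex Cover to Feedback Arc Set have linear size. The reduction of [5, 3] then produces four votes over linearly many alternatives, and the sparsification lemma [8] applies.

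**Theorem 13.** *Let $k(n)\in\{2,\dots,n\}$ be computable in time polynomial in $n$, and let $\varepsilon>0$.*

(a) *If $k(n)\le n^{1-\varepsilon}$ for all large $n$, then computing a $k(n)$-wise median is NP-hard for every fixed $m\ge3$.*

(b) *If $k(n)\le n/(\log n)^{3+\varepsilon}$ for all large $n$, then under ETH no polynomial algorithm computes a $k(n)$-wise median of four votes.*

The proof uses a padding argument whose size is linear in $k$.

**Lemma 14.** *Let $V_0$ consist of $m$ votes over $N\ge2$ alternatives, and let $n\ge2mN^3k$. Append the same list of $D=n-N$ new alternatives to every vote. Then every $k$-wise median of the new election begins with a 2-wise median of $V_0$.*

*Proof.* By unanimity (Theorem 6 with $h=1$), every median consists of a ranking $\sigma$ of the old alternatives followed by the appended list. Let $d_{a,v}$ count the old alternatives that follow $a$ both in $\sigma$ and in $v$. Then $A_2(\sigma)=\sum_{a,v}d_{a,v}$ is the number of pairwise agreements of $\sigma$ with $V_0$, and $A_2(\sigma)<mN^2/2$. By Lemma 1, the $k$-wise objective equals a constant plus
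$$A'(\sigma)=\sum_{a,v}\bigl(f(D+d_{a,v})-f(D)\bigr).$$
Each term lies between $d_{a,v}\,g(D)$ and $d_{a,v}\,g(D+N)$.

We have $D-k\ge mN^3k$. For $d\ge D$ and $j\le k-2$, it follows that
$$\binom{d+1}j\Big/\binom dj=1+\frac j{d+1-j}\le1+\frac1{mN^3}.$$
Thus $g(D+N)\le\bigl(1+\frac2{mN^2}\bigr)g(D)$, and so
$$A_2(\sigma)\le A'(\sigma)/g(D)<A_2(\sigma)+1.$$
Every maximizer of $A'$ therefore maximizes the integer $A_2$. ∎

*Proof of Theorem 13.* For (a), apply Lemma 14 with $n=\lceil(2mN^3)^{1/\varepsilon}\rceil$. For (b), take $\log n=\lceil(8N^3)^{1/(3+\varepsilon)}\rceil$. Then $n/k(n)\ge8N^3$ for large $N$, and $n^{O(1)}=2^{o(N)}$. ∎

## 7 The $n$-wise Kemeny problem with arbitrarily many votes

The *winner problem* asks whether a given alternative is first in some median. For $k=2$ it is complete for $\mathrm P^{\mathrm{NP}[\log]}$ [7]. It stays in this class for every constant $k$, because $A$ is then polynomially bounded.

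**Theorem 15.** *For $k=n$, with the votes listed explicitly and their number unrestricted, the winner problem is $\mathrm P^{\mathrm{NP}}$-complete. Moreover, computing an $n$-wise median is NP-hard.*

We pass through a discounted ordering problem. Let $I$ be a set of $N\ge2$ *items* with nonnegative integer costs $c(a)$ and $c(a,b)=c(b,a)$. For $P\subseteq I$, put
$$\Gamma(P)=\sum_{a\in P}c(a)+\sum_{\{a,b\}\subseteq P}c(a,b).$$
For an ordering $\sigma$ of $I$ with prefixes $P_0\subset\dots\subset P_N$, define
$$\gamma_t=\Gamma(P_t)-\Gamma(P_{t-1}),\qquad\operatorname{cost}(\sigma)=\sum_{t=1}^N2^{-t}\gamma_t.$$

**Lemma 16.** *Given the costs in unary, one can construct in polynomial time an election in which every $n$-wise median begins with an ordering of $I$ of minimum cost.*

*Proof.* Let $M\ge1$ bound all the costs. Put $p(a,b)=M-c(a,b)$, $p(a)=\sum_{b\ne a}p(a,b)$ and $D=3NM+4$. Each vote consists of a head, a block and a tail, in this order. We create

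- $2p(a,b)$ votes with head $b>a$, for each ordered pair of distinct items;
- $D-3p(a)-c(a)$ votes whose head is the single item $a$, for each $a$.

Let $m$ be the number of these votes, and let $L$ be least with $m2^{-L}<2^{-N}$. Each vote has its own block of $L$ new alternatives, called *fillers*. Its tail lists all remaining alternatives in any order.

An item $a$ is first in $D-p(a)-c(a)\ge D-NM$ votes. It belongs to the head of $D+p(a)-c(a)\le D+NM$ votes. Call an agreement $(S,v)$ *deep* if its winner lies in the tail of $v$. In that case $S$ avoids the block of $v$.

We first show that all items precede all fillers in a median. Suppose that the first filler $z$ precedes an item $a$. Let $R$ consist of $z$ and all later alternatives, so that $R$ contains every filler. Moving $a$ just before $z$ affects only the contests $S$ with $a\in S\subseteq R$. Choose such an $S$ uniformly at random.

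After the move, $S$ has at least $D-NM=2NM+4$ agreements. Before the move, its expected number of deep agreements is at most $m2^{-L}<1$. It has at most one other agreement if $z\in S$, and at most $D+NM$ others if $z\notin S$. The expected total before the move is thus less than $1+\frac12+\frac12(D+NM)=2NM+\frac72$. So the move is an improvement, which is impossible.

Now let $\pi$ be an ordering $\sigma$ of $I$ followed by an ordering of the fillers. Choose $S\subseteq C$ uniformly at random. The $t$-th item $a$ wins $S$ in $\pi$ with probability $2^{-t}$. Given this event, the expected number of agreements on $S$ that are not deep is
$$D-p(a)-c(a)+\sum_{b\in P_{t-1}}2p(a,b)+\sum_{b\in I\setminus P_t}p(a,b)=D+(t-1)M-\gamma_t.$$
Contests disjoint from $I$ do not depend on $\sigma$. Hence, for a fixed order of the fillers,
$$2^{-n}A(\pi)=\text{constant}-\operatorname{cost}(\sigma)+\eta(\sigma),\qquad0\le\eta(\sigma)\le m2^{-L}<2^{-N}.$$
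All costs of orderings are multiples of $2^{-N}$, so in a median $\sigma$ has minimum cost. ∎

*Proof of Theorem 15.* The maximum of $A$ has polynomially many bits and can be found by binary search with an NP oracle. One more query decides the winner problem.

For hardness we use Krentel's theorem [9] in its standard CNF form. Given a satisfiable CNF formula $\varphi$ in variables $x_1,\dots,x_\nu$, it is $\mathrm P^{\mathrm{NP}}$-complete to decide whether $x_\nu$ is true in the lexicographically largest satisfying assignment.

*Construction.* Form the usual conflict graph. It has an edge $x_j\bar x_j$ for each variable, and a clique on the literal occurrences of each clause. Each occurrence is also joined to the vertex of the opposite literal. Let $K$ be the number of variables plus the number of clauses. Independent sets have size at most $K$. Those of size $K$ contain one of $x_j,\bar x_j$ for each $j$, and the assignments that arise in this way are exactly the satisfying ones.

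The items are the vertices together with new elements $z_1,\dots,z_Q$. We take $\Gamma=(2\nu+1)\Gamma_0+\Gamma_1$, where unlisted costs are zero and:

- in $\Gamma_0$, the vertices $x_\nu$ and $\bar x_\nu$ cost 0, all other vertices cost 1, the item $z_j$ costs $j+1$, and each edge costs $Q+2$;
- in $\Gamma_1$, the pair $\{z_j,\bar x_j\}$ costs 1 for each $j\le\nu$.

Thus $0\le\Gamma_1\le\nu$. Take the least $Q>\nu$ with $2^{Q-\nu}>\Gamma(I)$. Since $\Gamma(I)$ is polynomially bounded in $Q$ and $|\varphi|$, the instance has polynomial size.

*Regular sets.* Let $1\le t\le K+Q$. For $t\le K$, call a set of $t$ items *regular* if it is an independent set of vertices containing $x_\nu$ or $\bar x_\nu$. For $t>K$, call it regular if it consists of $K$ independent vertices and $z_1,\dots,z_{t-K}$.

The regular sets are exactly the minimizers of $\Gamma_0$ among sets of size $t$. Indeed, a set without edges costs at least the sum of the first $t$ terms of
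$$0,\ \underbrace{1,\dots,1}_{K-1},\ 2,\ 3,\ \dots,\ Q+1,$$
with equality exactly when it is regular. From a set with edges we can delete endpoints until no edge remains. Each deletion saves at least $Q+2$, which exceeds every term of the sequence.

Define the truncated cost
$$\operatorname{cost}'(\sigma)=\sum_{t\le K+Q}2^{-t}\gamma_t=\sum_{t<K+Q}2^{-t-1}\Gamma(P_t)+2^{-K-Q}\Gamma(P_{K+Q}).\tag{7.1}$$
By the choice of $Q$,
$$0\le\operatorname{cost}(\sigma)-\operatorname{cost}'(\sigma)\le2^{-K-Q-1}\Gamma(I)<2^{-K-\nu-1}.\tag{7.2}$$
Call an ordering regular if $P_1,\dots,P_{K+Q}$ are regular. Every independent set of size $K$ is the prefix $P_K$ of a regular ordering. For regular orderings,
$$\operatorname{cost}'(\sigma)=\text{constant}+2^{-K}\sum_{j:\ \bar x_j\in P_K}2^{-j}.\tag{7.3}$$

*Optimal orderings.* Let $\sigma$ have minimum cost. Suppose that one of $P_1,\dots,P_{K+\nu}$ is not regular, and let $P_t$ be the first. Choose a regular ordering $\sigma'$ with prefixes $P'_i$, and with $P'_K=P_K$ if $t>K$. The difference $\Gamma(P_i)-\Gamma(P'_i)$ is zero for $i<t$, at least $\nu+1$ for $i=t$, and at least $-\nu$ for $t<i\le K+Q$. In (7.1), the coefficients of the indices $i>t$ sum to $2^{-t-1}$. Hence
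$$\operatorname{cost}'(\sigma)-\operatorname{cost}'(\sigma')\ge2^{-t-1}\ge2^{-K-\nu-1}.$$
By (7.2), this contradicts the optimality of $\sigma$.

So $P_1,\dots,P_{K+\nu}$ are regular. Let $\sigma'$ be regular with $P'_K=P_K$. Then $\Gamma(P_i)=\Gamma(P'_i)$ for $i\le K+\nu$. For $K+\nu<i\le K+Q$, we have
$$\Gamma_0(P_i)\ge\Gamma_0(P'_i),\qquad\Gamma_1(P_i)\ge\Gamma_1(P_{K+\nu})=\Gamma_1(P'_i).$$
Thus $\operatorname{cost}(\sigma)\ge\operatorname{cost}'(\sigma')$.

The lexicographically largest satisfying assignment minimizes (7.3), and every other one is worse by at least $2^{-K-\nu}$. By (7.2), the set $P_K$ must encode the largest one. Since $P_1$ is regular, $\sigma$ begins with $x_\nu$ if this assignment makes $x_\nu$ true, and with $\bar x_\nu$ otherwise.

By Lemma 16, the same holds for every $n$-wise median of an election constructed in polynomial time. This proves both hardness claims. ∎

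## 8 Concluding remarks

Theorem 10 is an asymptotic guarantee. Its constants grow quickly with $m$, it does not improve on the $2^n$ bound for $k=3$, and we have not implemented it. It can be combined with pairwise rules such as those of [14], since a constraint $x>y$ removes from $\mathcal F$ every set that contains $y$ and not $x$.

Two questions remain open. The first concerns the gap between $k=n/\log n$ and $k=n/(\log n)^{3+\varepsilon}$. Under ETH, the exponent $n/k$ in Theorem 10 has the right order for $k=2$, but Lemma 14 gives only its cube root for general $k$. The second is whether the $n$-wise Kemeny problem is fixed-parameter tractable in the number of votes. The corresponding position problem for sequential plurality is W[1]-hard [4].
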